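# On the Limits of Threshold Policies for a Restless Bandit with Non-Identical Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user senses one of $N$ independent Gilbert-Elliott channels per slot, knows their transition matrices, and maximizes expected discounted reward. Nayyar, Gai and Krishnamachari proved that the decision region of each channel is contiguous in that channel's own belief. They also described the optimal policy for two positively correlated channels by sixteen thresholds. We show that no description of this kind covers three channels. For every discount factor, we construct systems of three positively correlated channels in which the optimal choice between the first two changes arbitrarily many times as the third ages, at states that the optimal policy visits. The resulting policies have infinite VC dimension. We then ask how many thresholds are needed to select $\epsilon$-optimal actions along an axis-parallel line of beliefs. For a fixed discount factor, the worst case over all $N$ and all such lines is $\Theta(\epsilon^{-1/2})$. For three positively correlated channels, the worst case over all discount factors lies between $\Omega(\epsilon^{-1/9})$ and $O(\epsilon^{-1})$.**

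## I. Introduction

Choosing among two-state Markov channels is a standard instance of Whittle's restless multi-armed bandit [2]. When the channels are identical and positively correlated, the myopic policy is optimal [3], [4]. When they differ, Whittle's index is available in closed form [5], and a related index policy achieves a constant-factor approximation of the average reward for positively correlated channels [6]. Both results rest on the threshold structure of a *single* arm, a subject that remains active [8].

For the coupled problem, Nayyar, Gai and Krishnamachari [1] proved that the beliefs at which channel $i$ is optimal form an interval on every line parallel to the $i$-th axis. With two channels, two thresholds therefore suffice on each axis-parallel line. For two positively correlated channels they encode the optimal policy as a 16-tuple of thresholds on a counter, and their learning algorithm searches over these tuples. Their contiguity theorem holds for all $N$, which suggests that longer tuples might handle more channels.

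The closest negative results concern index policies. Guha, Munagala and Shi [6] show that every index policy can lose a constant factor of the average reward on two-state arms with arm-dependent rewards. Ortner, Ryabko, Auer and Munos [7] give an example with more general Markov arms in which a third arm reverses the choice between two others. These results leave room for optimal policies with a few thresholds. *The question we address is whether any bounded number of thresholds suffices once there are three channels.*

Our contributions are the following.

- For every discount factor, the optimal choice between two channels, read as a function of the age of a third, can follow a mechanical word of any rational slope in $(0,1)$ for arbitrarily long (Theorem 1). All three channels are positively correlated. Their good states are rare, and their parameters depend on the word and its length.
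- The optimal policies of these systems shatter arbitrarily large sets of states (Theorem 2). No program with a bounded number of real parameters, arithmetic operations and comparisons represents them all.
- For a fixed discount factor, $O(\epsilon^{-1/2})$ thresholds suffice to select $\epsilon$-optimal actions on any one axis-parallel line (Theorem 3). This order is attained when the number of channels and the initial beliefs are unrestricted (Theorem 4). Three channels already require polynomially many thresholds if the discount factor may approach one.

Our first construction passes to a deterministic problem of the type studied in maintenance scheduling [9] and recharging bandits [10]. Mechanical words are known to describe optimal action sequences *in time* for routing and observation problems [11], [12]. Here they describe a cross-section of the decision regions.

## II. Model

Channel $i$ is a Markov chain on $\{0,1\}$ (bad and good) with transition probabilities $p_{01}^{(i)}$ and $p_{11}^{(i)}$. The channels are independent. In each slot $t=0,1,\dots$ the user senses one channel, observes its state, and receives that state as a reward. Rewards are discounted by $\beta\in(0,1)$, and a policy maps past observations to the next channel.

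Write
$$\lambda_i=p_{11}^{(i)}-p_{01}^{(i)},\qquad \tau_i(\omega)=p_{01}^{(i)}+\lambda_i\omega,$$
and let $\pi_i=p_{01}^{(i)}/(1-\lambda_i)$ be the stationary probability of state 1 when $\lambda_i<1$. Channel $i$ is *positively correlated* if $\lambda_i\ge0$. Its *age* is the number of slots since it was last sensed.

The vector $\Omega=(\omega_1,\dots,\omega_N)$ of conditional probabilities of state 1 is a sufficient statistic [13]. The optimal value is $V=\max_iV_i$, where
$$V_i(\Omega)=\omega_i+\beta\big[\omega_iV(\Omega^{i,1})+(1-\omega_i)V(\Omega^{i,0})\big].\tag{1}$$
Here $\Omega^{i,s}$ is the vector $\tau\Omega=(\tau_j(\omega_j))_j$ with its $i$-th entry replaced by $p^{(i)}_{s1}$. Action $i$ is optimal *with margin* $\gamma$ if $V_i\ge V_j+\gamma$ for all $j\ne i$. It is *$\epsilon$-optimal* if $V_i\ge V-\epsilon$.

A *line* is obtained by letting one belief range over $[0,1]$ while the others are fixed. For a given line, let $M(\epsilon)$ be the least number of intervals covering it such that, on each interval, one action is $\epsilon$-optimal throughout. A belief-based policy whose value is everywhere within $\epsilon$ of $V$ uses only $\epsilon$-optimal actions. It therefore has at least $M(\epsilon)-1$ thresholds on the line. For $N=2$, Theorem 1 of [1] gives $M(0)\le3$.

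## III. Structure of the Optimal Policy for Three Channels

We begin with two general bounds. We then introduce a family of channels whose optimal control reduces to avoiding collisions between two periodic tasks.

### A. Properties of the Value Function

***Lemma 1:*** Let $L_i=1/(1-\beta\lambda_i)$.

(a) $V$ is convex in each $\omega_i$, with slopes of absolute value at most $1/(1-\beta)$. If $\lambda_i\ge0$, these slopes lie in $[0,L_i]$.

(b) If $\lambda_i\ge0$, then $\omega_i\le V_i(\Omega)-\beta V(\tau\Omega)\le L_i\omega_i$.

*Proof:* The value of a fixed policy is affine in each $\omega_i$, which gives convexity.

The slope bounds follow by induction on a finite horizon and passage to the limit. In (1), the slope of $V_i$ in $\omega_i$ is $1+\beta[V(\Omega^{i,1})-V(\Omega^{i,0})]$. This is 1 plus $\beta\lambda_i$ times an average slope of $V$. For $j\ne i$, the slope of $V_j$ in $\omega_i$ is $\beta\lambda_i$ times an average slope of $V$. Both stated ranges are preserved.

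For (b), the bracket in (1) is at least $V(\tau\Omega)$ by convexity. By (a), it is at most $V(\Omega^{i,0})+\omega_i\lambda_iL_i\le V(\tau\Omega)+\omega_i\lambda_iL_i$. Finally, $1+\beta\lambda_iL_i=L_i$. ■

### B. A Family of Channels

Fix $\beta$. Choose coprime integers $q\ge2$ and $n\ge2q$ with $\beta^n\le1/4$, and let $p\in\{1,\dots,q-1\}$ satisfy $pn\equiv1\pmod q$. Every reduced fraction $p/q\in(0,1)$ arises in this way with $n$ arbitrarily large.

Set $n_2=q$ and $n_3=n$. For $j=2,3$, put
$$A_j=(1-\beta^{n_j})^{-2},\qquad \kappa_j=A_j\beta^{n_j}(1-\beta)^2.$$
Then $\kappa_2<1$. Since $n\ge2q$,
$$\kappa_2/\kappa_3\ge\beta^{-q}(1+\beta^q)^2\ge4.\tag{2}$$

Take any $\eta$ with
$$0<\eta\le\eta_0:=(1-\beta)^7\beta^{(q+1)n}/100.$$
The three channels are defined by
$$p_{01}^{(1)}=\eta,\quad p_{11}^{(1)}=\eta(1+\kappa_2),\qquad \lambda_j=\beta,\quad \pi_j=\eta(1-\beta^2)A_j\quad(j=2,3).\tag{3}$$
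All three satisfy $0<p_{01}<p_{11}<1$.

Consider histories that start from the stationary beliefs. Call the resulting state *quiet* if each of channels 2 and 3 was bad when last sensed or has never been sensed. At a quiet state, channel $j\in\{2,3\}$ with age $a\le\infty$ has belief $\pi_j(1-\beta^a)$. The state has a *bonus* if channel 1 was seen good in the preceding slot. The belief of channel 1 is $\eta(1+\kappa_2)$ with a bonus, and lies in $[\eta,\eta+2\eta^2]$ without one.

### C. Reduction to a Scheduling Problem

A *schedule* is a sequence $u=(u_0,u_1,\dots)$ of channels. From a given quiet state, let $J(u)$ be the value of following $u$ until a 1 is observed and acting optimally afterwards. Then $V_i=\max\{J(u):u_0=i\}$.

Define $D(u)=\sum_t\beta^tr_t$ as follows. If $u_t=j\in\{2,3\}$ and that channel has age $a$ in slot $t$, then $r_t=A_j(1-\beta^a)$. If $u_t=1$, then $r_t=1$, except that $r_0=1+\kappa_2$ when $u_0=1$ and there is a bonus.

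***Lemma 2:*** For every quiet state and every schedule,
$$|J(u)/\eta-D(u)|\le e:=\kappa_3\beta^{qn}/6.$$

*Proof:* Put $\zeta=2\eta/(1-\beta)$. While only zeros are observed, all beliefs are at most $\zeta$. Let $b_t$ be the belief of channel $u_t$ in slot $t$ along this path. Then
$$J(u)=\sum_t\beta^t\Big(\prod_{s<t}(1-b_s)\Big)b_tY_t,$$
where $Y_t$ is 1 plus $\beta$ times the optimal value after a first success in slot $t$.

Let $w_1=1$ and $w_2=w_3=1/(1-\beta^2)$. Staying on the successful channel forever shows that $Y_t\ge w_{u_t}$. Bounding each later reward by the number of good channels shows that $Y_t\le w_{u_t}+3\zeta/(1-\beta)$. The product lies in $[1-t\zeta,1]$, so
$$-\frac{\zeta^2}{(1-\beta)^3}\le J(u)-\sum_t\beta^tb_tw_{u_t}\le\frac{3\zeta^2}{(1-\beta)^2}.$$

For channels 2 and 3 we have $b_tw_{u_t}=\eta r_t$. For channel 1 the two sides differ by at most $2\eta^2$. Hence
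$$|J(u)-\eta D(u)|\le\frac{4\zeta^2}{(1-\beta)^3}=\frac{16\eta^2}{(1-\beta)^5}.$$
This is at most $\eta e$, because $\eta\le\eta_0$ and $\kappa_3\ge\beta^n(1-\beta)^2$. ■

We next charge each channel separately against the constant reward of channel 1, as in the Lagrangian decompositions of [2], [6]. The choice $\lambda_j=\beta$ makes the charges perfect squares.

If channel $j\in\{2,3\}$ is sensed in slot $s$, we say that it is next *due* in slot $d=s+n_j$. This also applies to its last sensing before the start, for which $s<0$. If its next sensing occurs in slot $t\le\infty$, it pays the penalty
$$\kappa_j\beta^d\left(\frac{1-\beta^{t-d}}{1-\beta}\right)^2.\tag{4}$$
A channel that has never been sensed instead pays $2\kappa_j(1-\beta^t)/(1-\beta)^2$ for a first sensing in slot $t\le\infty$. The *cost* $C(u)$ is the sum of all penalties, less $\kappa_2$ if $u_0=1$ and there is a bonus.

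***Lemma 3:*** From a fixed quiet state, $D(u)+C(u)$ does not depend on $u$.

*Proof:* Let $H_j=A_j\beta^{2n_j}$, so that $A_j-1+H_j=2A_j\beta^{n_j}$. For consecutive sensings of channel $j$ in slots $s<t\le\infty$, expanding the square gives
$$\beta^t\big[A_j(1-\beta^{t-s})-1\big]=H_j(\beta^s-\beta^t)-A_j\beta^s(\beta^{t-s}-\beta^{n_j})^2.$$
The subtracted term equals (4). For the first sensing of a channel of infinite age,
$$\beta^t(A_j-1)=2A_j\beta^{n_j}-H_j\beta^t-2A_j\beta^{n_j}(1-\beta^t),$$
and the last subtracted term is again the stated penalty. Substitute these identities into $D(u)=(1-\beta)^{-1}+\sum_t\beta^t(r_t-1)$. The terms containing $H_j$ telescope to a constant. ■

We will use three properties of (4).

- **(P1)** It is zero for $t=d$, equals $\kappa_j\beta^d$ for $t=d+1$, and is at least $\kappa_j\beta^d$ whenever $t\ne d$.
- **(P2)** It is at least $(1+\beta)^2\kappa_j\beta^d$ for $t\ge d+2$.
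- **(P3)** For $t=0<d$ it equals $\kappa_j\beta^{-d}(1+\beta+\dots+\beta^{d-1})^2$. This is at least $\kappa_j$, and at least $4\kappa_j$ if $d\ge2$.

The *priority schedule* senses channel 2 whenever it is due, channel 3 in the first remaining slot at or after its due slot, and channel 1 otherwise. We use it only when neither channel was due before slot 0. Since $q\ge2$, channel 3 is then at most one slot late. Its due slots are at least $n$ apart, so its penalties (4) for due slots from $d$ onwards total at most
$$\frac{\kappa_3\beta^d}{1-\beta^n}\le\tfrac43\kappa_3\beta^d.\tag{5}$$

### D. Characterization of the Optimal Action

For $q<k<n$, let $I_k$ be the state in which the most recent observations are:

- channel 1 was good one slot ago;
- channel 2 was bad $q$ slots ago;
- channel 3 was bad $k$ slots ago.

These states lie, in order of $k$, on one line parallel to the third axis.

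***Theorem 1:*** For the channels (3) and $q<k<n$, the action
$$1+\left\lceil\frac{(k+1)p}{q}\right\rceil-\left\lceil\frac{kp}{q}\right\rceil\tag{6}$$
is optimal at $I_k$, with margin $\eta(1-\beta)^2\beta^{(q+1)n}/3$.

*Proof:* At $I_k$ there is a bonus, channel 2 is due in slot 0, and channel 3 is due in slot $n-k\ge1$. Say that a schedule has *phase* $\phi=0$ if $u_0=2$, and phase $\phi=1$ if $u_0=1$.

In phase 1, the bonus exactly cancels the penalty for sensing channel 2 in slot 1. If channel 2 is sensed later, (P2) leaves a net penalty of at least $\kappa_2\beta$. We may therefore regard channel 2 as due in slot $\phi$ in either phase. It pays nothing if it uses the slots $\phi,\phi+q,\dots$, and it pays at least $\kappa_2\beta^d$ for deviating from a due slot $d$.

Channel 3 pays nothing if it uses the slots $n-k,2n-k,\dots$. The two progressions first meet in slot
$$t_\phi=\ell_\phi n-k,\qquad \ell_\phi\in\{1,\dots,q\},\quad \ell_\phi\equiv(k+\phi)p\pmod q.$$
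Let $c_\phi$ be the infimum of the cost in phase $\phi$. We claim that
$$\kappa_3\beta^{t_\phi}\le c_\phi\le\tfrac43\kappa_3\beta^{t_\phi}.\tag{7}$$
The two channels cannot both be sensed in slot $t_\phi$, so one of them deviates from a due slot $d\le t_\phi$. The lower bound then follows from (P1) and (2). For the upper bound, apply (5) to the priority schedule, whose first penalty is for the due slot $t_\phi$.

The slots $t_0$ and $t_1$ differ by a nonzero multiple of $n$. Let $t'\le qn$ be the smaller of them. By (7), the phase with the later collision costs at most $\frac43\kappa_3\beta^{t'+n}\le\frac13\kappa_3\beta^{t'}$, while the other phase costs at least $\kappa_3\beta^{t'}$. A schedule with $u_0=3$ costs at least $\kappa_2\ge\kappa_3\beta^{t'}$, since it delays channel 2 and collects no bonus.

The phase with the later collision is thus cheaper than both alternatives by at least $\frac23\kappa_3\beta^{qn}=4e$. By Lemmas 2 and 3, its first action is optimal with margin $2\eta e$, which is at least the stated margin.

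It remains to identify this phase. Since $\ell_\phi=(k+\phi)p-q(\lceil(k+\phi)p/q\rceil-1)$,
$$\ell_1-\ell_0=p-q\big(\lceil(k+1)p/q\rceil-\lceil kp/q\rceil\big).$$
The difference of ceilings is 0 or 1. If it is 0, then $t_1>t_0$ and action 1 is optimal. If it is 1, then $t_0>t_1$ and action 2 is optimal. ■

As $k$ varies, (6) is the mechanical word of slope $p/q$ on the alphabet $\{1,2\}$. We next check that an optimal user actually encounters these states.

***Lemma 4:*** If $2q-1\le k<n$, every optimal policy started from the stationary beliefs reaches $I_k$ with positive probability.

*Proof:* We establish three facts and then exhibit a path.

*(i) While it observes zeros, an optimal policy begins with channels 2 and 3, in that order.* Regard both as due in slot 0. The priority schedule begins with 2, 3, and by (5) it costs at most $2\kappa_3/(1-\beta)+\kappa_3\beta/3$. A schedule with $u_0\ne2$ costs at least $2\kappa_2/(1-\beta)\ge8\kappa_3/(1-\beta)$. One with $u_0=2$ and $u_1\ne3$ costs at least $2\kappa_3(1+\beta)/(1-\beta)$. In both cases the excess is more than $\kappa_3\beta>2e$, so Lemmas 2 and 3 exclude the schedule.

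*(ii) At a quiet state without a bonus, let channel 2 have age $a\le q$ and channel 3 have age at most $n-2$. Then the unique optimal action is 2 if $a=q$, and 1 otherwise.* This is the first action of the priority schedule, which costs at most $\frac43\kappa_3$. Any other first action senses channel 3 at least two slots early, senses channel 2 early, or misses a due slot 0 of channel 2. By (P1), (P3) and (2), it costs at least $4\kappa_3$. The excess is again more than $2e$.

*(iii) If channel 2 was just seen good and the other beliefs are at most $\zeta=2\eta/(1-\beta)$, the unique optimal action is 2.* This follows from Lemma 1(b), since $\omega_2\ge\beta>\zeta/(1-\beta)$.

Now let the observations in slots $0,\dots,q-1$ be zero. By (i) and (ii), channel 3 is sensed in slot 1, and channel 2 is sensed in slots 0 and $q$. Put $s=k-q+1\ge q$. Let channel 2 be good in slots $q,\dots,s-1$ and bad in slot $s$. By (iii), it is sensed in all these slots.

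Let the observations in slots $s+1,\dots,k$ be zero, except for a 1 in slot $k$. By (ii), channel 1 is sensed in these slots. The state in slot $k+1$ is $I_k$, and every observation along the path has positive probability. ■

*Remark 1:* The same optimal actions occur for every $N>3$. Add positively correlated channels with $p_{11}<(1-\beta)\eta$, started at stationarity. Channel 1 always has belief at least $\eta$, so Lemma 1(b) shows that the added channels are never optimal.

## IV. Absence of a Bounded Policy Representation

The slope $1/2$ already rules out any fixed number of thresholds.

***Corollary 1:*** For every $\beta$, the quantity $M(0)$ is unbounded over systems of three positively correlated channels. Moreover, for odd $n\ge5$ and $\beta=1-2/n$, some such system has a line with $M(\epsilon)\ge n-3$ for all $\epsilon<10^{-7}n^{-9}$.

*Proof:* Take $q=2$, $p=1$, and $n\ge5$ odd with $\beta^n\le1/4$. By Theorem 1, the unique optimal action alternates along $I_3,\dots,I_{n-1}$. Thus $M(\epsilon)\ge n-3$ for every $\epsilon$ below the margin.

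For $\beta=1-2/n$ we have $1/16\le\beta^n\le1/4$. With $\eta=\eta_0$, the margin is $(1-\beta)^9\beta^{6n}/300\ge10^{-7}n^{-9}$. ■

Varying the slope produces every possible pattern on suitably chosen states. The proof adapts the familiar digit argument for the VC dimension of the functions $\operatorname{sign}\sin(\theta x)$ [14].

***Theorem 2:*** Fix $\beta$ and $m\ge1$. Let $q=4^{m+1}$ and $k_i=2q+4^i$ for $i=1,\dots,m$. For every $f:\{1,\dots,m\}\to\{1,2\}$, there is a system of three positively correlated channels in which $f(i)$ is the unique optimal action at $I_{k_i}$ for all $i$. Optimal play from the stationary beliefs visits each of these states with positive probability. Channels 1 and 2 can be chosen independently of $f$.

*Proof:* Put $d_0=1$ and $d_i=2f(i)-1$, and define
$$\theta=\frac pq=\sum_{i=0}^md_i4^{-i-1}\in\left(\tfrac14,\tfrac12\right).$$
The numerator $p$ is odd, so it is coprime to $q$. Choose $n\ge3q$ with $pn\equiv1\pmod q$ and $\beta^n\le1/4$. Then $2q\le k_i<n$, so Theorem 1 and Lemma 4 apply.

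By (6), action 2 is optimal at $I_k$ exactly when $[k\theta,(k+1)\theta)$ contains an integer. The fractional part of $k_i\theta$ lies in $[d_i/4,(d_i+1)/4)$. The interval therefore contains an integer if $d_i=3$ and contains none if $d_i=1$.

Finally, use one sufficiently small $\eta$ for all $2^m$ choices of $f$. Channels 1 and 2 depend only on $\beta$, $q$ and $\eta$. ■

***Corollary 2:*** Fix $\beta$. Consider a fixed program that selects a channel from the ages, last observations and beliefs, using finitely many real parameters and a bounded number of comparisons and operations $+,-,\times,/$. There is a system of three positively correlated channels for which no choice of the parameters makes the program optimal from the stationary beliefs.

*Proof:* Goldberg and Jerrum [15] show that a class of binary functions computed with $P$ real parameters and at most $T$ such operations has VC dimension $O(PT)$.

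In the systems of Theorem 2, the belief vector at $I_k$ is $(\omega_1,\omega_2,\pi_3(1-\beta^k))$. Treat $q,\omega_1,\omega_2,\pi_3$ as four more parameters, and $(k,1-\beta^k)$ as the input. A program that could be made optimal for every system would, by Theorem 2, shatter $m$ inputs for every $m$. This contradicts the bound. ■

*Remark 2:* The 16-tuple rule of [1] is a program of this kind. So are longer tuples of thresholds, decision trees of bounded size with polynomial tests of bounded degree, and ReLU networks of a fixed architecture. Corollary 2 lets the parameters depend on the transition matrices in an arbitrary way.

**Example:** Take $\beta=0.9$, $q=5$ and $n=18$, so that $p=2$. Table I shows one period of the optimal action. In each row, the user takes the action that postpones the first collision.

| Age $k$ of channel 3 | First collision after action 1 | First collision after action 2 | Optimal action |
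|---|---|---|---|
| 10 | 26 | 80 | 2 |
| 11 | 61 | 25 | 1 |
| 12 | 6 | 60 | 2 |
| 13 | 41 | 5 | 1 |
| 14 | 76 | 40 | 1 |

TABLE I. Optimal actions at the states $I_k$ for slope $2/5$.

## V. The $\epsilon$-Optimal Case

Finitely many thresholds do suffice on a line if a small loss is accepted. We first bound their number, and then show that the bound has the right order for a fixed discount factor.

### A. Upper Bounds

Part (a) below applies the classical rate for piecewise linear approximation of a convex function; see [16]. Part (b) does not depend on $\beta$.

***Theorem 3:*** On every line and for every $\epsilon>0$:

(a) $M(\epsilon)\le2\lceil((1-\beta)\epsilon)^{-1/2}\rceil$;

(b) if all channels are positively correlated, $M(\epsilon)\le2\lceil2(N+1)/\epsilon\rceil$.

*Proof:* Let $f$ be the restriction of $V$ to the line. Consider an interval with midpoint $y$, and a policy that is optimal at $y$ and begins with action $i$. Its value $\ell$ is affine on the line, with $\ell\le V_i\le f$ and $\ell(y)=f(y)$. For $y+t$ in the interval, $\ell(y+t)=2f(y)-\ell(y-t)$, so
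$$(V-V_i)(y+t)\le f(y+t)+f(y-t)-2f(y).\tag{8}$$

(a) Let $K=\lceil((1-\beta)\epsilon)^{-1/2}\rceil$. Cut $[0,1]$ at the multiples of $1/K$. By Lemma 1(a), at most $K-1$ further cuts make the slope of $f$ vary by at most $2/((1-\beta)K)$ inside each piece. The right side of (8) is then at most $1/((1-\beta)K^2)\le\epsilon$.

(b) Let the line be parallel to axis $j$. On it $V_j$ is affine, so $V-V_j$ is convex and has the same second differences as $f$. Since $|\tau_i(\omega)-\omega|\le1-\lambda_i$, Lemma 1 gives
$$0\le V(\Omega)-V_j(\Omega)\le V(\Omega)-\beta V(\tau\Omega)\le(1-\beta)V(\tau\Omega)+\sum_iL_i(1-\lambda_i)\le N+1.$$
The function $V-V_j$ has at most two monotone parts. Cut each into at most $\lceil2(N+1)/\epsilon\rceil$ pieces on which it varies by at most $\epsilon/2$, and apply (8). ■

Corollary 1 and Theorem 3(b) together show that, for three positively correlated channels, the supremum of $M(\epsilon)$ over all systems, lines and discount factors lies between $\Omega(\epsilon^{-1/9})$ and $O(\epsilon^{-1})$.

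### B. A System with Many Nearly Equivalent Channels

In the next construction, the user must choose among $m+1$ similar *candidate* channels in slot 1. The best candidate changes $m$ times as the belief of channel 3 varies. Sensing channel 1 in slot 0 yields a little information, which is useful only near these changes. Sensing channel 2 yields a slightly larger immediate reward and no information.

Fix $\beta$ and $m\ge1$, and put
$$\pi=10^{-5},\qquad\delta=10^{-6}m^{-1/3},\qquad z=\beta\delta,\qquad\Delta=1.5\cdot10^{-27}\beta^3/m^2.$$
For $x\in[0.003,0.006]$, define
$$g(x)=\frac{\beta x}{100-10\beta}-\frac{\beta\pi}{1-\beta\pi}\in(0,\,7\cdot10^{-5}\beta).$$
Let $x_j=0.003(1+j/m)$ and $g_j=g(x_j)$ for $j=0,\dots,m$. Then
$$g_{j+1}-g_j\ge3\cdot10^{-5}\beta/m.\tag{9}$$

For $0\le\gamma\le7\cdot10^{-5}\beta$, put
$$v(\gamma)=10^{-3}(1-\gamma),\qquad B(\gamma)=\frac{(1-\beta/100)^{-1}-\gamma^2/2}{1-\gamma},\qquad\rho(\gamma)=\frac{1-1/B(\gamma)}{\beta}.$$
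On this range $1<B<1.02$, and
$$(1-\gamma)\rho'(\gamma)=\frac{B-\gamma}{\beta B^2}\in\left[\frac{0.97}{\beta},\frac1\beta\right].\tag{10}$$
As $\rho(0)=0.01$, it follows that $0.01\le\rho\le0.0101$. Write $v_j,B_j,\rho_j$ for the values at $\gamma=g_j$. Table II lists the channels.

| Channel | $p_{01}$ | $p_{11}$ | Initial belief |
|---|---|---|---|
| 1 | $\pi(1-\delta)$ | $\pi(1-\delta)+\delta$ | $1/2$ |
| 2 | $0$ | $0$ | $1/2+\Delta$ |
| 3 | $0$ | $0.1$ | $x$ |
| Candidate $j$, $0\le j\le m$ | $0$ | $\rho_j$ | $v_j/\rho_j$ |

TABLE II. The $m+4$ channels of the second construction.

### C. Analysis of the Construction

***Lemma 5:*** Let $x\in[0.003,0.006]$. After action 1 or 2 in slot 0, optimal play senses a candidate in slot 1. If the candidate is good, it is kept until its first zero. Otherwise channel 3 is sensed in slot 2 and kept until its first zero. In both cases channel 1 is sensed from then on.

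*Proof:* Every $\lambda_i$ lies in $[0,0.1]$. By Lemma 1(b), a channel is strictly suboptimal whenever another has a positive belief at least $1.2$ times as large.

From slot 1 onwards, channel 1 has belief in $[0.9\cdot10^{-5},1.1\cdot10^{-5}]$ and channel 2 has belief zero. Channel 3 and the candidates have belief zero once they are seen bad. Before being sensed, their beliefs satisfy the following bounds.

- In slot 1, each candidate has belief at least $0.999\cdot10^{-3}$, and channel 3 has belief at most $6\cdot10^{-4}$.
- In slot 2, each candidate has belief at most $1.01\cdot10^{-5}$, and channel 3 has belief in $[3\cdot10^{-5},6\cdot10^{-5}]$.
- From slot 3 onwards, all these beliefs are at most $6\cdot10^{-6}$.

A candidate or channel 3 that has just been seen good has belief at least $0.01$. Comparing these bounds slot by slot proves the claim. ■

Let $s$ be the conditional probability, after slot 0, that channel 1 was good in slot 0. Thus $s\in\{0,1\}$ after action 1, and $s=1/2$ after action 2. Let $W_j(x,s)$ be the expected reward from slot 1 onwards, discounted to slot 0, when the play of Lemma 5 uses candidate $j$.

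***Lemma 6:*** With $\alpha=\beta(1-\beta\pi)/2000$, there are continuous functions $c$ and $h$ such that
$$W_j(x,s)=c(x,s)-\alpha\,(g(x)-g_j)^2-z^3(s-\pi)\,h(g_j,x).\tag{11}$$
Here $c$ is affine in $s$ and independent of $j$, and
$$\frac{10^{-3}}{2\beta}\le\frac{\partial h}{\partial\gamma}(\gamma,x)\le\frac{2\cdot10^{-3}}{\beta}.\tag{12}$$

*Proof:* Consider a channel with belief $b$ and $p_{11}=\rho$ that is sensed until its first zero. Its expected discounted reward in excess of $\pi$ per slot is
$$b-\pi+\frac{b\beta(\rho-\pi)}{1-\beta\rho}=\frac{(1-\beta\pi)b}{1-\beta\rho}-\pi.$$
Let $T\ge3$ be the slot in which the final run on channel 1 begins. It is independent of that channel, whose expected state in slot $t$ is $\pi+\delta^t(s-\pi)$. Since $B_j=1/(1-\beta\rho_j)$,
$$W_j=\frac{\beta\pi}{1-\beta}-\beta\pi+\beta(1-\beta\pi)\big[v_jB_j+(1-v_j)g(x)\big]+(s-\pi)\frac{\mathbb E z^T}{1-z}.$$
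By the definitions of $v$ and $B$, the bracket equals $-10^{-3}(g(x)-g_j)^2/2$ plus a term independent of $j$.

Summing the geometric laws of the two possible runs gives $\mathbb Ez^T=z^3[1-(1-z)h(g_j,x)]$, where
$$h(\gamma,x)=(1-v(\gamma))\frac{x/100}{1-z/10}+\frac{v(\gamma)\rho(\gamma)}{1-z\rho(\gamma)}.$$
This proves (11). Finally,
$$10^3\frac{\partial h}{\partial\gamma}=\frac{x/100}{1-z/10}-\frac{\rho}{1-z\rho}+\frac{(1-\gamma)\rho'}{(1-z\rho)^2}.$$
The first two terms together have absolute value at most $0.011$. By (10), the third lies in $[0.97/\beta,1.001/\beta]$. This proves (12). ■

***Theorem 4:*** For every $\beta\in(0,1)$ and $m\ge1$, there are $m+4$ channels with $0<p_{01}<p_{11}<1$, and a line containing $2m+1$ successive points at which the actions $2,1,2,\dots,1,2$ are optimal with margin $10^{-27}\beta^3/m^2$. Consequently, for fixed $\beta$, the supremum of $M(\epsilon)$ over all $N$, systems and lines is $\Theta(\epsilon^{-1/2})$ as $\epsilon\to0$.

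*Proof:* Start with the channels of Table II. By Lemma 1(b), actions 1 and 2 beat every other action in slot 0 by more than $1/3$. Put $F(x,s)=\max_jW_j(x,s)$. By Lemma 5,
$$V_1-V_2=G(x)-\Delta,\qquad G(x)=\tfrac12F(x,0)+\tfrac12F(x,1)-F(x,\tfrac12).$$

First let $x=x_j$. For $i\ne j$ and any $s\in[0,1]$, equations (11) and (12) give
$$W_j-W_i\ge|g_i-g_j|\left(\alpha|g_i-g_j|-2\cdot10^{-3}z^3/\beta\right).$$
By (9), the first term in parentheses exceeds $10^{-8}\beta^2/m$. The second equals $2\cdot10^{-21}\beta^2/m$. Candidate $j$ is therefore the unique maximizer for every $s$. Hence $F(x_j,\cdot)$ is affine, $G(x_j)=0$, and $V_2-V_1=\Delta$.

Next let $0\le j<m$. The maximizer for $s=1/2$ changes between $x_j$ and $x_{j+1}$. By continuity, two distinct candidates attain $F(y_j,1/2)$ at some $y_j\in(x_j,x_{j+1})$. By (9), (11) and (12), their slopes in $s$ differ by at least
$$z^3\cdot\frac{10^{-3}}{2\beta}\cdot\frac{3\cdot10^{-5}\beta}{m}=10\Delta.$$
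Use the candidate with the larger slope at $s=1$ and the other at $s=0$. This gives $G(y_j)\ge10\Delta/4$, so $V_1-V_2\ge\Delta$ at $y_j$.

The points $x_0,y_0,x_1,\dots,x_m$ thus have the required actions, with margin $\Delta$. Each $V_i$ is a uniform limit of finite-horizon values, and so is continuous in the transition probabilities. A small perturbation gives $0<p_{01}<p_{11}<1$ for every channel and keeps a margin of $2\Delta/3=10^{-27}\beta^3/m^2$.

It follows that $M(\epsilon)\ge2m+1$ whenever $\epsilon<10^{-27}\beta^3/m^2$. Theorem 3(a) supplies the matching upper bound. ■

*Remark 3:* The points in Theorem 4 are initial beliefs and cannot be reached from a stationary start. The number of channels in that theorem also grows as $\epsilon$ decreases. Theorems 1 and 2 have neither restriction, but their guaranteed margins are exponentially small in $n$ when $\beta$ is fixed. We have not optimized the constants or the exponent $1/9$.

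## VI. Conclusion

The description of optimal sensing by a bounded tuple of thresholds does not extend beyond two channels. With three positively correlated channels and any discount factor, a decision region can have arbitrarily many components along another channel's axis, and the optimal policies have infinite VC dimension. For a fixed discount factor, order $\epsilon^{-1/2}$ thresholds per line suffice to select $\epsilon$-optimal actions, and this order is necessary when the number of channels and the initial beliefs are unrestricted.

Two questions remain open. One is the exact growth of $M(\epsilon)$ for three channels. The other is whether a single system can have infinitely many changes of the optimal action on one line.
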